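\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]
 {\par\noindent\hspace{2em}{\itshape #1: }}{\hfill$\blacksquare$\par\smallskip}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE\bf Asymptotically Optimal Stability Margins for Disease Spread
over Randomly Switched Networks with Independent Edges}
\author{Claude}
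\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $N$-intertwined epidemic model over an undirected network
of $n$ agents whose edge weights lie in $[0,1]$ and are driven by
independent Markov processes. Ogura and Preciado showed that the disease
dies out almost surely if the ratio of the curing rate to the infection
rate exceeds the maximum eigenvalue of the mean adjacency matrix by a
margin of order $\sqrt{\Delta\log n}+\log n$, where $\Delta$ bounds the
total variance of the edges at a vertex. We determine, up to a factor
$1+o(1)$ and in five regimes, the smallest margin that is valid for all
networks with given $n$ and $\Delta$ and for all switching rates. When
$\Delta$ grows like a power of $n$, the answer is a staircase: it is
$2\cos(\pi/(h+2))\sqrt\Delta$ if $\Delta^h\ll n\ll\Delta^{h+1}$ for a fixed
integer $h\ge1$. With no restriction on $\Delta$ it is $\sqrt n/4$, and for
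constant $\Delta$ it is $2\sqrt{\log n/\log\log n}$. In the windows between
the regimes we determine only its order. The extremal examples are built
from stars, trees, and small communities.
\end{abstract}

\section{Introduction}

A basic task of network epidemiology is to decide, from a few statistics of
a contact network, whether a disease will die out. For the $N$-intertwined
model over a static network one statistic suffices, since the threshold for
the ratio $\delta/\beta$ of the curing rate to the infection rate is the
maximum eigenvalue of the adjacency matrix~\cite{VM}.

When the edges switch randomly, the maximum eigenvalue $\bl$ of the mean
adjacency matrix $\bar A$ no longer suffices. For $n$ agents with
independent Markovian edges, Ogura and Preciado~\cite{OP} proved almost
sure extinction under the condition
\begin{equation}\label{eq:cond}
\bl+m<\delta/\beta
\end{equation}
with the margin
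\begin{equation}\label{eq:OP}
m=\min_{s\ge0}\Bigl[s+2n^2\exp\Bigl(-\frac{3s^2}{2s+6\Delta}\Bigr)\Bigr],
\end{equation}
where $\Delta$ bounds the sum of the variances of the edges at any vertex.
This margin has order $\sqrt{\Delta\log n}+\log n$. It is interpreted
in~\cite{OP} as a measure of the uncertainty of the network, and it is
refined in~\cite{OP2}. We ask how small it can be made.

Random matrix theory gives a partial answer. Let $A$ be the stationary
adjacency matrix. Any bound on $E\norm{A-\bar A}$ is a valid margin. The
estimate of Chung and Radcliffe~\cite{CR} behind~\eqref{eq:OP} has been
improved~\cite{LP,BvH,LvHY} to
\begin{equation}\label{eq:known}
E\norm{A-\bar A}\le(2+\epsilon)\sqrt\Delta+C_\epsilon\sqrt{\log n},
\end{equation}
where the constant $2$ is optimal for the norm. Sharp constants in the
second term are known for symmetrically distributed entries with Gaussian
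moment bounds~\cite{BrvH}. The theory of intrinsic
freeness~\cite{BBvH,BrvH2,Fock} bounds $\lm(A)$, for each given network, by
a variational formula of Lehner~\cite{Leh}, but does not tell how far the
value of that formula can lie above $\bl$. On the side of examples, hubs are
known to lift $\lm(A)$ to the square root of the maximum
degree~\cite{KS,CLV,BBK}. For the Erd\H{o}s--R\'enyi graph of constant mean
degree this gives $(1+o(1))\sqrt{\log n/\log\log n}$.

This paper finds the optimal margin asymptotically, outside certain
transition windows. In general neither the norm bound nor the hubs give the
right answer. If $\Delta=n^\alpha$, the optimal coefficient of
$\sqrt\Delta$ is
\[
1,\quad\sqrt2,\quad\tfrac{1+\sqrt5}{2},\quad\sqrt3,\quad\dotsc
\]
for $\alpha$ in $(\frac12,1)$, $(\frac13,\frac12)$, $(\frac14,\frac13)$,
$(\frac15,\frac14)$, and so on. For constant $\Delta$, the optimal margin is
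twice the Erd\H{o}s--R\'enyi value. The main new step is a deterministic
analysis of Lehner's formula. It rests on a resolvent inequality
(Lemma~\ref{lem:res}) which uses that the variance of an edge never exceeds
its mean.

After fixing notation, we define the optimal margin in
Section~\ref{sec:model}. Section~\ref{sec:main} states the main result and
proves its upper bounds, and Section~\ref{sec:ex} constructs the matching
examples. Section~\ref{sec:rate} shows that the staircase does not depend
on extremely slow switching.

\subsection{Mathematical Preliminaries}

We put $L=\log n$. Limits are taken along any sequence $n\to\infty$. We
write $a\ll b$ if $a/b\to0$, $a\sim b$ if $a/b\to1$, and $a\asymp b$ if
$a/b$ and $b/a$ are bounded. The symbol $\norm{\cdot}$ stands for the
Euclidean norm and the induced matrix norm, $\preceq$ for the semidefinite
order, $\le$ for the entrywise order, and $\circ$ for the entrywise product.
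The standard basis vectors are $\be_i$. A set $U$ of vertices has indicator
vector $\one_U$ and coordinate projection $\Pi_U$.

We use three standard facts. First, if $Y$ and $Y'$ are symmetric and
$\abs{Y_{ij}}\le Y'_{ij}$, then $\norm Y\le\lm(Y')$. Second, a positive
definite matrix with nonpositive off-diagonal entries has a nonnegative
inverse. Third, for $H\succ0$,
\begin{equation}\label{eq:proj}
\Pi_U\preceq\norm{\Pi_UH^{-1}\Pi_U}\,H,
\end{equation}
because $H^{-1/2}\Pi_UH^{-1/2}$ and $\Pi_UH^{-1}\Pi_U$ have equal norms.

\section{Stability Margin of Randomly Switched Networks}\label{sec:model}

In this section we recall the model of~\cite{OP}, define the optimal margin,
and relate it to the stationary graph.

\subsection{Switched $N$-intertwined Model}

A \emph{network} is a process $A(t)$ of symmetric $n\times n$ matrices with
zero diagonal that satisfies the following.

\begin{assumption}\label{as}
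For $i<j$, the weight $A_{ij}(t)\in[0,1]$ is a function of a finite-state
time-homogeneous Markov process having a unique stationary distribution.
These processes are independent.
\end{assumption}

The network is \emph{unweighted} if each $A_{ij}(t)$ is itself a Markov
process on $\{0,1\}$. The infection probabilities $p(t)\in[0,1]^n$ obey
\[
\Sigma\colon\ \frac{dp}{dt}=\beta\,(I-\diag p)\,A(t)p-\delta p,
\]
where $\beta,\delta>0$. We call $\Sigma$ \emph{almost surely stable} if
$p(t)\to0$ with probability one from every initial condition.

Let $A$ have the stationary law of $A(t)$, and put
\begin{gather*}
\bar A=E[A],\quad\bl=\lm(\bar A),\quad X=A-\bar A,\\
s_{ij}=\Var(A_{ij}),\quad S=[s_{ij}],\quad
\Delta_i=\textstyle\sum_js_{ij}.
\end{gather*}
Since $s_{ij}\le\bar A_{ij}(1-\bar A_{ij})$, we have $S\le\bar A$ and
$s_{ij}\le1/4$.

\begin{definition}
The \emph{optimal margin} $m(n,\Delta)$ is the infimum of the numbers $m$
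such that \eqref{eq:cond} implies almost sure stability for all
$\beta,\delta>0$ and all networks of $n$ agents with
$\max_i\Delta_i\le\Delta$.
\end{definition}

\subsection{Reduction to the Stationary Graph}

The first part of the next proposition is from~\cite{OP}. The second part
shows that little is lost by using it.

\begin{proposition}\label{prop:red}
\begin{enumerate}
\item If $E\lm(A)<\delta/\beta$, then $\Sigma$ is almost surely stable.
\item Let $G$ be the adjacency matrix of an unweighted random graph on
$n\ge2$ vertices with independent edges and
$\max_i\sum_j\Var(G_{ij})\le\Delta$. Then
\[
m(n,\Delta)\ge E\lm(G)-\lm(E[G])-2,
\]
even if only unweighted networks are admitted.
\end{enumerate}
\end{proposition}

\begin{pf}
The first part follows from the ergodic theorem and
$\frac d{dt}\norm p^2\le2(\beta\lm(A(t))-\delta)\norm p^2$.

For the second, obtain $A$ from $G$ by making the edges of a fixed
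Hamiltonian path present with probability one. No variance increases,
$E\lm(A)\ge E\lm(G)$, and $\bl\le\lm(E[G])+2$. Switch each edge on at rate
$q\bar A_{ij}$ and off at rate $q(1-\bar A_{ij})$. It suffices to show that,
if $\delta/\beta<E\lm(A)$, then $\Sigma$ is not almost surely stable for
small $q>0$.

Choose $\beta'<\beta$ with $\beta'E\lm(A)>\delta$. Start from $p(0)=\one$
and from a graph in the support of $A$. Every graph visited is connected,
so $A(t)$ has a positive unit Perron vector $u(t)$. Its entries are at least
some $c>0$ that does not depend on $q$. On the event $p(t)\to0$, we
eventually have $dp/dt\ge(\beta'A(t)-\delta I)p$. Then $\log(u^\top p)$
grows at rate at least $\beta'\lm(A(t))-\delta$ between switches and loses
at most $\log(1/c)$ at a switch. Switches occur at rate at most $qn^2$.
Hence, almost surely on this event,
\[
\liminf_{t\to\infty}\frac{\log(u^\top p)}t
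\ge\beta'E\lm(A)-\delta-qn^2\log\frac1c .
\]
The right side is positive for small $q$, so the event has probability zero.
\end{pf}

\section{Optimal Margin for Networks with Independent Edges}\label{sec:main}

The aim of this section is to state the main result and to prove its upper
bounds.

\subsection{Limitation of Norm Bounds}

The inequality $\lm(A)\le\bl+\norm X$ ignores that $S\le\bar A$. In an
Erd\H{o}s--R\'enyi graph with $\Delta\gg L$ we have
$\norm X\sim2\sqrt\Delta$, but $\bl\ge\Delta$ is so much larger that $X$
hardly moves it. In the examples below, $\bl$ is kept small by spreading the
random edges of a vertex over many more than $\Delta$ potential neighbors.
Repeating this $h$ times takes many more than $\Delta^h$ vertices. The
difficulty is to show that no other design does better, including those in
which $\bl$ is large.

\subsection{Asymptotics of the Optimal Margin}

Let $\kappa_h=2\cos(\pi/(h+2))$, the maximum eigenvalue of the path with $h$
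edges. Our main result is the following.

\begin{theorem}\label{thm}
Under Assumption~\ref{as}, let $n\to\infty$ and let $\Delta>0$ depend on $n$.
\begin{enumerate}
\item If $\Delta=\theta(1-\theta)n$ with fixed $0<\theta\le1/4$, then
\[
m(n,\Delta)\sim(\sqrt\theta-\theta)\sqrt n.
\]
If $\Delta\ge3n/16$, then $m(n,\Delta)\sim\sqrt n/4$.
\item If $\Delta^h\ll n\ll\Delta^{h+1}$ for a fixed integer $h\ge1$, then
\[
m(n,\Delta)\sim\kappa_h\sqrt\Delta.
\]
\item If $L\ll\Delta\le n^{o(1)}$, then $m(n,\Delta)\sim2\sqrt\Delta$.
\item If $\sqrt L\ll\Delta\ll L$, then $m(n,\Delta)\sim\sqrt L$.
\item If $n^{-o(1)}\le\Delta\ll\sqrt L$, then
\[
m(n,\Delta)\sim\sqrt{\frac{2L}{\log(\sqrt L/\Delta)}}.
\]
\end{enumerate}
The same holds if only unweighted networks are admitted.
\end{theorem}

The proofs give the same asymptotics for the maximum of $E\lm(A)-\bl$, so
the theorem is also a statement about static random graphs. The upper bound
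in case~3 is already contained in~\eqref{eq:known}.

\begin{remark}\label{rem:order}
We do not determine the constants in the windows $n\asymp\Delta^h$
($h\ge2$), $\Delta\asymp L$, and $\Delta\asymp\sqrt L$. However, for all
$1\le\Delta\le n$,
\[
m(n,\Delta)\asymp\sqrt{\Delta+\frac{L}{\log(2+\sqrt L/\Delta)}}.
\]
Indeed, $m$ is nondecreasing in $\Delta$. Multiplying or dividing $\Delta$
by a factor $\omega$ that diverges arbitrarily slowly moves it out of a
window, and changes the right side by a factor of at most $\sqrt\omega$. In
particular, \eqref{eq:OP} exceeds the optimum by a factor of order at least
$\sqrt{\log n}$ throughout this range.
\end{remark}

\subsection{Proofs for Large Variance}

By Proposition~\ref{prop:red}, the upper bounds follow from bounds on
$E\lm(A)-\bl$. All error terms below are uniform over the networks in
question.

We begin with a bound of Lehner type. Its method, which splits a random
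matrix into creation and annihilation operators, is not new;
see~\cite{Leh} and especially~\cite{Fock}. We prove the form that we need, in
which the weight matrix $W$ makes the error independent of $\bl$.

\begin{proposition}\label{prop:mom}
Let $X$ be any symmetric random matrix with zero diagonal and independent
centered entries $\abs{X_{ij}}\le1$ for $i<j$. Let $k\ge1$ be an integer,
and let deterministic matrices $Z\succ0$ and $W$ satisfy
\[
W\succeq Z^{-1}+E[XZX]+\bigl(2k\norm Z+\sqrt{2k}\bigr)I.
\]
Then $E\norm{W^{-1/2}XW^{-1/2}}^{2k}\le n$.
\end{proposition}

\begin{pf}
For a pair $e=\{i,j\}$ put $B_e=\be_i\be_j^\top+\be_j\be_i^\top$, so that
$X=\sum_eX_eB_e$. We work in the space of square integrable
$\mathbb R^n$-valued functions of $X$, with inner product
$\langle\psi,\psi'\rangle=E[\psi^\top\psi']$. Let $E_e$ be averaging over
$X_e$ and let $Q_e=I-E_e$. The space is the orthogonal sum, over all sets $J$
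of pairs, of the ranges $\mathcal H_J$ of
$\prod_{e\in J}Q_e\prod_{e\notin J}E_e$. Let $\mathcal H_{\le k}$ be the sum
over $\abs J\le k$, and fix $\psi\in\mathcal H_{\le k}$ with
$\langle\psi,\psi\rangle=1$.

Put $c_e=X_eE_e$. Since $E_eX_eE_e=0$, multiplication by $X$ equals
$\mathsf C+\mathsf C^*+\mathsf N$, where
\[
\mathsf C=\sum_eB_ec_e,\qquad\mathsf N=\sum_eB_eQ_eX_eQ_e.
\]
The operator $\mathsf N$ preserves each $\mathcal H_J$. On $\mathcal H_J$ its
quadratic form is that of the matrix $\sum_{e\in J}X_eB_e$, whose Frobenius
norm is at most $\sqrt{2\abs J}$. Hence
$\abs{\langle\psi,\mathsf N\psi\rangle}\le\sqrt{2k}$. Next,
\[
2\abs{\langle\psi,\mathsf C\psi\rangle}
\le\langle\psi,Z^{-1}\psi\rangle
+\sum_{e,f}\langle B_ec_e\psi,ZB_fc_f\psi\rangle.
\]
As $c_e^*c_e=E[X_e^2]E_e$, the terms with $e=f$ sum to at most
$\langle\psi,E[XZX]\psi\rangle$. For $e\ne f$ we have $c_e^*c_f=c_fc_e^*$, so
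the term equals $E[y_f^\top B_eZB_fy_e]$ with $y_e=c_e^*\psi$. This last
expression is nonnegative for $e=f$, so its sum over all $e,f$ bounds the
terms with $e\ne f$.

Let $u^{il}\in\mathbb R^n$ have as its $j$th entry the $l$th entry of
$y_{\{i,j\}}$, and zero if $j=i$. Expanding $B_e$ and $B_f$ gives
\begin{align*}
\sum_{e,f}y_f^\top B_eZB_fy_e&=\sum_{i,l}(u^{il})^\top Zu^{li}\\
&\le\norm Z\sum_{i,l}\norm{u^{il}}^2=2\norm Z\sum_e\norm{y_e}^2.
\end{align*}
Since $y_e=E_eX_eQ_e\psi$, we have
$\sum_eE\norm{y_e}^2\le\sum_e\langle\psi,Q_e\psi\rangle\le k$. Altogether,
$\abs{\langle\psi,X\psi\rangle}\le\langle\psi,W\psi\rangle$.

Deterministic matrices preserve $\mathcal H_{\le k}$. Therefore the
compression of $Y=W^{-1/2}XW^{-1/2}$ to $\mathcal H_{\le k}$ is a
contraction. The functions $\be_i,Y\be_i,\dotsc,Y^k\be_i$ all lie in
$\mathcal H_{\le k}$, so $E\norm{Y^k\be_i}^2\le1$. Summing over $i$ gives
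$E\tr Y^{2k}\le n$.
\end{pf}

Suppose that the entries of such an $X$ are bounded by $\eta$ and that its
row variances sum to at most $\Delta$. Applying the proposition to $X/\eta$
with $Z=(\Delta/\eta^2+2k)^{-1/2}I$ recovers a form of~\eqref{eq:known}:
\begin{equation}\label{eq:norm}
E\norm X\le n^{1/(2k)}\bigl(2\sqrt\Delta+3\eta\sqrt{2k}\bigr).
\end{equation}
With $\eta=1$ and $k=\lceil\sqrt{\Delta L}\rceil$, this is the upper bound in
case~3. For cases 1 and 2 we use the next lemma, in which $\mathcal D(Z)$ is
the diagonal matrix with entries $\sum_js_{ij}Z_{jj}$.

\begin{lemma}\label{lem:cert}
Fix $\epsilon,c\in(0,1)$. Let $F\ge n^c$ and $H=(\bl+F)I-\bar A$. Suppose
that an entrywise nonnegative $Z\succ0$ satisfies $\norm Z\le1$ and
\[
Z^{-1}+\mathcal D(Z)\preceq(1-\epsilon)H.
\]
Then $E\lm(A)\le\bl+F+1$ for $n\ge n_0(\epsilon,c)$.
\end{lemma}

\begin{pf}
We have $E[XZX]=\mathcal D(Z)+S\circ Z$ and $\norm{S\circ Z}\le\norm Z\le1$.
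Since $H\succeq FI$, Proposition~\ref{prop:mom} applies for large $n$ with
$k=\lceil L^2\rceil$ and $W=(1-\epsilon/2)H$. By Markov's inequality,
$X\preceq H$ fails with probability at most $n(1-\epsilon/2)^{2k}\le1/n$.
Now $X\preceq H$ means $\lm(A)\le\bl+F$, while $\lm(A)\le n$ always.
\end{pf}

The following inequality is the source of the staircase.

\begin{lemma}\label{lem:res}
Let $a>0$, $R=((\bl+a)I-\bar A)^{-1}$, and $r_i=R_{ii}$. Then the spectral
radius of $\diag(r)S$ is at most $1+\sqrt\Delta/(2a)$.
\end{lemma}

\begin{pf}
The vector $v=R\one$ is positive. Fix $i$ and put $w=v-(v_i/r_i)R\be_i$.
Then $w_i=0$ and
\[
R^{-1}w=\one-(v_i/r_i)\be_i.
\]
Deleting row and column $i$ from $R^{-1}$ leaves a matrix with nonnegative
inverse. The rows other than $i$ thus give $w\ge0$. Row $i$ gives
$(\bar Aw)_i=v_i/r_i-1$. Since $S\le\bar A$, we get $(Sw)_i\le v_i/r_i$,
that is,
\[
r_i(Sv)_i\le\bigl(1+(SR)_{ii}\bigr)v_i.
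\]
Moreover $(SR)_{ii}\le\norm{S\be_i}\norm R\le\sqrt{\Delta/4}/a$, because
$s_{ij}^2\le s_{ij}/4$. As $v$ is positive and $\diag(r)S$ is nonnegative,
the claim follows.
\end{pf}

\begin{pf}[Proof of the upper bound in case 2]
Fix $0<\epsilon\le1/6$. Take $R$ as above with $a=3\epsilon\sqrt\Delta$. Put
$\rho_i=aR_{ii}\in(0,1]$ and $\rho(U)=\sum_{i\in U}\rho_i$. We sort the
vertices into layers and show that the layers beyond the $h$th have
negligible $\rho$-mass.

The matrix $S\diag(\rho)$ is self-adjoint for the inner product
$\sum_i\rho_ix_iy_i$. By Lemma~\ref{lem:res}, its norm in this inner product
is at most $a+\sqrt\Delta/2\le\sqrt\Delta$. Let
$V=\{j:\rho_j\ge\epsilon^2\}$, let $U_0=\{1,\dotsc,n\}$, and let
\[
U_{l+1}=\Bigl\{i:\sum_{j\in U_l\cap V}s_{ij}\ge\epsilon^2\Delta\Bigr\}.
\]
By induction $U_{l+1}\subseteq U_l$. Also
$S\diag(\rho)\one_{U_l}\ge\epsilon^4\Delta\one_{U_{l+1}}$. Taking norms gives
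$\epsilon^8\Delta^2\rho(U_{l+1})\le\Delta\rho(U_l)$. Thus $U=U_{h+1}$
satisfies
\[
\rho(U)\le n(\epsilon^8\Delta)^{-h-1}\le\epsilon^2
\]
for large $n$, because $n\ll\Delta^{h+1}$. Put
$M=(\bl I-\bar A)/3\succeq0$, so that $R^{-1}=3(M+\epsilon\sqrt\Delta I)$.
Since $\norm{\Pi_UR\Pi_U}\le\tr(\Pi_UR\Pi_U)=\rho(U)/a$, inequality
\eqref{eq:proj} yields
\begin{equation}\label{eq:top}
\epsilon^{-1}\sqrt\Delta\,\Pi_U\preceq M+\epsilon\sqrt\Delta\,I.
\end{equation}

We now construct $Z$. Let $\phi=\pi/(h+2)$ and
\[
t_l=\frac{\sin((l+2)\phi)}{\sin((l+1)\phi)},\qquad0\le l\le h.
\]
Then $\kappa_h=t_0>t_1>\dots>t_h=0$, and $t_l+1/t_{l-1}=\kappa_h$ for
$l\ge1$. Set $d_i=t_l+\epsilon$ on $U_l\setminus U_{l+1}$ for $0\le l\le h$,
and $d_i=\epsilon$ on $U$. Define
\[
Z=\bigl(M+\sqrt\Delta\diag(d)\bigr)^{-1}.
\]
This matrix is nonnegative, and $\norm Z\le1/(\epsilon\sqrt\Delta)\le1$ for
large $n$. From $M\succeq0$ and $Z\preceq3R$ we obtain
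\[
\zeta_j:=\sqrt\Delta\,Z_{jj}\le\min(1/d_j,\ \rho_j/\epsilon).
\]

Let $i\in U_l\setminus U_{l+1}$ with $l\le h$, and consider
$\sum_js_{ij}\zeta_j/\Delta$. The indices $j\notin V$ contribute at most
$\epsilon$, as $\zeta_j\le\epsilon$ for them. The indices $j\in U_l\cap V$
contribute at most $\epsilon$, as $i\notin U_{l+1}$ and
$\zeta_j\le1/\epsilon$. The remaining indices lie outside $U_l$. They exist
only if $l\ge1$, and contribute at most $1/t_{l-1}$. Hence
\[
d_i+\sum_js_{ij}\zeta_j/\Delta\le\kappa_h+3\epsilon.
\]
For $i\in U$ the left side is at most $\epsilon+1/\epsilon$. Using
\eqref{eq:top}, we conclude that
\begin{align*}
Z^{-1}+\mathcal D(Z)
&\preceq M+\sqrt\Delta\bigl((\kappa_h+3\epsilon)I+\epsilon^{-1}\Pi_U\bigr)\\
&\preceq2M+(\kappa_h+4\epsilon)\sqrt\Delta\,I.
\end{align*}
With $F=(\kappa_h+4\epsilon)\sqrt\Delta/(1-\epsilon)$, the last matrix is at
most $(1-\epsilon)(3M+FI)$. Also $F\ge n^{1/(2h+2)}$ for large $n$. Apply
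Lemma~\ref{lem:cert} and then let $\epsilon\to0$.
\end{pf}

\begin{pf}[Proof of the upper bound in case 1]
Let $\varphi(y)=\sqrt y-y$. This function increases on $[0,1/4]$, is maximal
at $1/4$, and satisfies $\varphi(y)(2y+\varphi(y))=y(1-y)$. Put
$F_0=\varphi(\theta)\sqrt n$, with $\theta=1/4$ if $\Delta\ge3n/16$. We claim
that
\begin{equation}\label{eq:row}
\Delta_i\le F_0(2\bl+F_0).
\end{equation}
Write $\norm{\bar A\be_i}=y\sqrt n$, so that $y\le1$ and $y\sqrt n\le\bl$. By
the Cauchy--Schwarz inequality, $\Delta_i\le y(1-y)n$. This gives
\eqref{eq:row} if $\varphi(y)\le\varphi(\theta)$. Otherwise $\theta<1/4$ and
$y>\theta$, and \eqref{eq:row} follows from
$\Delta_i\le\theta(1-\theta)n=F_0(2\theta\sqrt n+F_0)$.

Fix $0<\epsilon<1/6$. Put $F=F_0/(1-6\epsilon)$, $z=\bl+F$, and
$H=zI-\bar A$. Then $\Delta_i\le(1-6\epsilon)(z^2-\bl^2)$. The set
$U=\{i:\Delta_i\ge zn^{1/3}\}$ satisfies
\[
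\abs Uzn^{1/3}\le\one_U^\top\bar A\one\le z\sqrt{\abs Un},
\]
so $\abs U\le n^{1/3}$. The spectrum of $\bar A$ lies in $[-\bl,\bl]$, whence
$H^{-1}\preceq(zI+\bar A)/(z^2-\bl^2)$. By \eqref{eq:proj},
$(z^2-\bl^2)\Pi_U\preceq(z+\abs U)H$. Since $H\succeq FI$ and
$z\ge F\asymp\sqrt n$, for large $n$ we get
\begin{align*}
\diag(\Delta_i)
&\preceq\bigl[(1-6\epsilon)(z+n^{1/3})+zn^{1/3}/F\bigr]H\\
&\preceq(1-5\epsilon)zH.
\end{align*}
Let $z'=(1-2\epsilon)z$ and $D=\diag(\Delta_i)/z'$. Then
$D\preceq(1-3\epsilon)H$. Hence $Z=((1-2\epsilon)H-D)^{-1}$ is positive
definite and nonnegative, with $\norm Z\le1/(\epsilon F)=O(n^{-1/2})$.

With $T=\bar A/z+D/z'$ we have $Z^{-1}=z'(I-T)$, and so $Z=(I+T)/z'+TZT$.
Both $\sum_j\Delta_j$ and $\tr\bar A^2$ are at most
$\one^\top\bar A\one\le nz$. As $0\le T_{jj}<1$, it follows that $\tr T$ and
$\tr T^2$ are $O(n/z)=O(\sqrt n)$. Therefore
\[
\sum_js_{ij}Z_{jj}\le\frac{\Delta_i+\tr T}{z'}+\norm Z\tr T^2=D_{ii}+O(1).
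\]
Thus $Z^{-1}+\mathcal D(Z)\preceq(1-2\epsilon)H+O(1)I\preceq(1-\epsilon)H$
for large $n$. Apply Lemma~\ref{lem:cert} and then let $\epsilon\to0$.
\end{pf}

\subsection{Proofs for Small Variance}

In cases 4 and 5 it suffices to bound $E\lm(X)$. We use the following
consequence of Stahl's theorem~\cite{St}: for real symmetric $H$ and $B$
there is a finite positive measure $\nu$ such that
$\tr\ee^{H+xB}=\int\ee^{xu}\,d\nu(u)$ for all real $x$. (The theorem is
usually stated for semidefinite $B$; add a multiple of $I$ to $B$.) Its use
for Gaussian comparison is due to Tropp~\cite{Tr}. The second comparison in
the next proof is a simple instance of the extremum principle
of~\cite{BrvH}.

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be a graph on $n$ vertices with maximum degree $K$. Let $X$ be
symmetric and supported on the edges of $\Gamma$, with independent centered
entries above the diagonal, each lying in an interval of length one. Then
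$E\lm(X)\le\sqrt K+\sqrt L$.
\end{lemma}

\begin{pf}
We may assume $K\ge1$. Let $Y_\Gamma$ be the symmetric matrix with
independent standard Gaussian entries on the edges of $\Gamma$. Hoeffding's
lemma gives $E\ee^{uX_{ij}}\le\ee^{u^2/8}$ for all real $u$. Replacing the
entries one at a time and using Stahl's theorem, we get
$E\tr\ee^{2\tau X}\le E\tr\ee^{\tau Y_\Gamma}$ for $\tau>0$.

Let $Y$ be the centered symmetric Gaussian $K\times K$ matrix with
$E[Y_{ij}Y_{kl}]=1_{i=k,j=l}+1_{i=l,j=k}$. The covariance of $Y_\Gamma$ is
given by the same formula on the edges of $\Gamma$. In Wick's formula for the
trace of an even power, each pairing, with a choice of one of the two terms
for each pair, glues a cycle into a connected multigraph, say with $v$
vertices. Its contribution is $K^v$ for $Y$. For $Y_\Gamma$ it is the number
of homomorphisms into $\Gamma$, which is at most $nK^{v-1}$. Odd moments
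vanish, so
\[
E\tr\ee^{\tau Y_\Gamma}\le\frac nKE\tr\ee^{\tau Y}
\le n\,\ee^{2\tau\sqrt K+\tau^2}.
\]
The last step uses $E\lm(Y)\le2\sqrt K$ \cite[Thm.~II.11]{DS} and Gaussian
concentration for the $\sqrt2$-Lipschitz function $\lm(Y)$. Jensen's
inequality with $\tau=\sqrt L$ completes the proof.
\end{pf}

\begin{pf}[Proof of the upper bound in case 4]
Fix $0<\eta<1$. For each pair $e$ let $\pi_e=\min(1,s_e/\eta^2)$. Put
$\xi_e=1$ if $\abs{X_e}>\eta$ or if an independent coin of bias $\pi_e$ shows
heads, and $\xi_e=0$ otherwise. Then
$\pi_e\le P(\xi_e=1)\le2s_e/\eta^2$, and
\[
\abs{E[X_e\xi_e]}=(1-\pi_e)\bigl|E[X_e1_{\abs{X_e}>\eta}]\bigr|\le\eta\pi_e.
\]
So $\mu_e=E[X_e\mid\xi_e=1]$, taken as zero if $s_e=0$, satisfies
$\abs{\mu_e}\le\eta$. Write $X=X'+X''$ with $X''_e=\xi_e(X_e-\mu_e)$.

The entries $X'_e=(1-\xi_e)X_e+\xi_e\mu_e$ are independent, centered, and
bounded by $\eta$. By Jensen's inequality their variances are at most $s_e$.
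Thus \eqref{eq:norm} with $k=\lceil L\rceil$ gives
$E\norm{X'}\le C(\sqrt\Delta+\eta\sqrt L)$ with an absolute constant $C$.

Conditionally on the graph $\xi$, Lemma~\ref{lem:gauss} applies to $X''$. The
expected degrees of $\xi$ are at most $d=2\Delta/\eta^2=o(L)$. Its maximum
degree $K$ therefore satisfies $E\ee^{uK}\le n\exp(d\ee^u)$, so that
$E[K]\le(L+d\ee^u)/u$ for every $u>0$. Hence $E[K]=o(L)$ and
$E\lm(X)\le(1+C\eta+o(1))\sqrt L$. Let $\eta\to0$.
\end{pf}

\begin{pf}[Proof of the upper bound in case 5]
Put
\begin{equation}\label{eq:w}
w=\log(\sqrt L/\Delta),\qquad k_*=\sqrt{2L/w},\qquad d=\Delta w^2.
\end{equation}
Then $w\to\infty$, $k_*\to\infty$, and $\log(k_*/d)\sim w$. Let $\xi$ be the
adjacency matrix of the pairs with $\abs{X_e}>1/w$. Its edges are
independent and its expected degrees are at most $d=o(k_*)$. Apply
\eqref{eq:norm}, with $\eta=2/w$ and $k=\lceil L\rceil$, to the centered
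version of $X-X\circ\xi$. Since $\norm{E[X\circ\xi]}\le d$, we get
\begin{align*}
E\norm X&\le E\lm(\xi)+d+O(\sqrt\Delta+\sqrt L/w)\\
&=E\lm(\xi)+o(k_*).
\end{align*}

As in~\cite{KS}, we split $\xi$ by degrees. Fix $\epsilon>0$ and call a vertex
\emph{big} if its degree is at least $b=\lceil\epsilon k_*\rceil$. The edges
with no big endpoint form a graph whose maximum eigenvalue is at most $b$.
Let $\ell_*$ be the largest number of edges in a component of the graph
formed by the other edges. The Frobenius bound gives
$\lm(\xi)\le b+\sqrt{2\ell_*}$.

Consider such a component with $\ell\ge1$ edges and $t$ big vertices. Then
$t\le2\ell/b$. Every edge has a big endpoint. So, by repeatedly joining a
nearest new big vertex, we find a tree with at most $2t$ vertices that
contains all $t$ of them. At least $\ell-2t$ further edges meet these $t$
vertices.

There are at most $4^j$ rooted plane trees with $j$ edges, so $\xi$ contains
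at most $n(4d)^j$ trees with $j$ edges in expectation. There are at most
$2^{2t}$ ways to mark the big vertices of the tree. The probability that a
component with the given $\ell$ and $t$ exists is therefore at most
\[
n(8d+2)^{2t}\frac{(td)^{\ell-2t}}{(\ell-2t)!}
\le n(8d+2)^{4\ell/b}\Bigl(\frac{4\ee d}b\Bigr)^{(1-4/b)\ell}
\]
for large $n$. Summing over $t\le\ell$ gives at most
$n\ee^{-(1-o(1))w\ell}$, uniformly in $\ell$. Hence
$E[\ell_*]\le(1+o(1))L/w$, and $E\lm(\xi)\le(1+\epsilon+o(1))k_*$. Let
$\epsilon\to0$.
\end{pf}

\section{Examples}\label{sec:ex}

In this section we prove the lower bounds of Theorem~\ref{thm}. All the
claimed margins diverge. By Proposition~\ref{prop:red}, it therefore suffices
to give unweighted random graphs $G$ with the required value of
$E\lm(G)-\lm(E[G])$. Unused vertices are isolated in $G$.

\subsection{Switched Stars}

For case~1, keep each edge of a star on $n$ vertices with probability
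$\theta$, where $\theta=1/4$ if $\Delta\ge3n/16$. The row variances sum to at
most $\theta(1-\theta)n\le\Delta$, and $\lm(E[G])=\theta\sqrt{n-1}$. On the
other hand $\lm(G)$ is the square root of the degree of the center, so
$E\lm(G)\sim\sqrt{\theta n}$.

\subsection{Switched Trees}\label{sec:tree}

Consider the complete $b$-ary tree of depth $h$. On the normalized indicator
vectors of its levels, its adjacency matrix acts as $\sqrt b$ times that of
the path with $h$ edges. This gives a positive eigenvector, so the maximum
eigenvalue is $\kappa_h\sqrt b$.

Fix $h$ and suppose that $\Delta\gg L$ and $\Delta^h\ll n$. Put
$N=\lfloor(n/2)^{1/h}\rfloor$, so that $N\gg\Delta$. The complete $N$-ary
tree of depth $h$ has at most $n$ vertices. Keep each of its edges with
probability $\Delta/(N+1)$. The row variances sum to at most $\Delta$, and
\[
\lm(E[G])=\frac{\kappa_h\sqrt N\,\Delta}{N+1}=o(\sqrt\Delta).
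\]
By the Chernoff bound and $\Delta\gg L$, with probability $1-o(1)$ every
internal vertex keeps at least $b=(1-o(1))\Delta$ of its children. Then $G$
contains a complete $b$-ary tree of depth $h$ with the same root. Hence
$E\lm(G)\ge(\kappa_h-o(1))\sqrt\Delta$, which settles case~2. In case~3 every
fixed $h$ is available, and $\kappa_h\to2$.

\subsection{Switched Graphs with Small Communities}

Form $\lfloor n/k\rfloor$ disjoint communities of size $k$, and join each pair
inside a community with probability $\theta$. Then $\lm(E[G])=(k-1)\theta$,
and the row variances sum to at most $k\theta$. Fix $0<\epsilon<1$. If
$k\le L$ and a community has some property with probability at least
$n^{-(1-\epsilon)^2-o(1)}$, then the probability that none has it is at most
$\exp(-n^{\epsilon-o(1)})=o(1/L)$.

For case~4, take $k=\lfloor\Delta\rfloor$, $\theta=1/2$, and
$t=(1-\epsilon)\sqrt L$. A community has average degree at least $(k-1)/2+t$
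if its number of edges exceeds the mean by $tk/2$. Since $1\ll t\ll k$,
Stirling's formula shows that this has probability $\ee^{-(1+o(1))t^2}$.
Hence $E\lm(G)-\lm(E[G])\ge t-o(1)$.

For case~5, use the notation \eqref{eq:w}. Take
$k=\lfloor(1-\epsilon)k_*\rfloor$ and $\theta=\Delta/k$, so that
$\ee^{-w}\le\theta\le1$ for large $n$. A community is complete with
probability at least $\ee^{-wk^2/2}\ge n^{-(1-\epsilon)^2}$. Hence
$E\lm(G)\ge k-1-o(1)$, while $\lm(E[G])\le\Delta=o(k_*)$.

Letting $\epsilon\to0$ completes the proof of Theorem~\ref{thm}.

\section{Disease Spread over Trees with Moderate Switching Rates}
\label{sec:rate}

The proof of Proposition~\ref{prop:red} uses very slow switching. In this
section we show that, for the trees, contacts lasting a constant multiple of
the infectious period $1/\delta$ are enough.

\begin{proposition}
For every $h\ge1$ and $0<\epsilon<1$ there is $c>0$ with the following
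property. Suppose that $\Delta\gg L$, $\Delta^h\ll n$, and
$\delta/\beta=(1-\epsilon)\kappa_h\sqrt\Delta$. Consider the unweighted
network whose stationary graph is that of Section~\ref{sec:tree} and whose
edges switch off at rate $c\delta$. Then $\bl=o(\sqrt\Delta)$, but $\Sigma$ is
not almost surely stable for large $n$.
\end{proposition}

\begin{pf}
Start from $p(0)=\one$ and the stationary graph. Put
$\beta'=(1-\epsilon/2)\beta$ and $T=C/\delta$, with $C$ chosen below. Let
$G_j$ be the adjacency matrix of the edges that stay on throughout
$[jT,(j+1)T]$, and label the root by $1$. On the event $p(t)\to0$, comparison
with a positive linear system gives, for all large $j$,
\[
p_1((j+1)T)\ge\ee^{-C}\bigl[\ee^{\beta'TG_j}\bigr]_{11}\,p_1(jT).
\]
Each tree edge belongs to $G_j$ independently with probability
$\ee^{-cC}\Delta/(N+1)$. So, with probability $1-o(1)$, $G_j$ contains a
complete $b$-ary tree of depth $h$ rooted at $1$, with $b\sim\ee^{-cC}\Delta$.
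In that case
$[\ee^{\beta'TG_j}]_{11}\ge\gamma_h\ee^{\beta'T\kappa_h\sqrt b}$, where
$\gamma_h>0$ is the squared end entry of the unit Perron vector of the path.
In every case this matrix entry is at least one. The logarithm of the factor
multiplying $p_1(jT)$ thus has mean at least
\[
C\Bigl(\frac{1-\epsilon/2}{1-\epsilon}\,\ee^{-cC/2}-1\Bigr)
+\log\gamma_h-o(1).
\]
This is positive if we take first $C$ large and then $c$ small. The sequence
$G_j$ is stationary and ergodic, so the event $p(t)\to0$ has probability zero.
\end{pf}

\section{Conclusion}

We determined how far the stability condition of~\cite{OP} can be improved by
a margin that depends only on $n$ and $\Delta$. For polynomially growing
$\Delta$, outside the transition windows, the optimal coefficient of
$\sqrt\Delta$ is the maximum eigenvalue of a path. The length of that path is
the depth of the deepest tree of branching much larger than $\Delta$ that fits
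in the population. The results are asymptotic and concern the worst network
in each class. The constants in the windows of Remark~\ref{rem:order} remain
to be found.

\begin{thebibliography}{99}
\bibitem{VM} P.~Van Mieghem, J.~Omic, and R.~Kooij, ``Virus spread in
networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~17, 2009.
\bibitem{OP} M.~Ogura and V.~M. Preciado, ``Disease spread over randomly
switched large-scale networks,'' arXiv:1501.04260, 2015.
\bibitem{OP2} M.~Ogura and V.~M. Preciado, ``Stability of spreading processes
over time-varying large-scale networks,'' arXiv:1507.07017, 2015.
\bibitem{CR} F.~Chung and M.~Radcliffe, ``On the spectra of general random
graphs,'' \emph{Electron. J. Combin.}, vol.~18, 2011.
\bibitem{LP} L.~Lu and X.~Peng, ``Spectra of edge-independent random
graphs,'' arXiv:1204.6207, 2012.
\bibitem{BvH} A.~S. Bandeira and R.~van Handel, ``Sharp nonasymptotic bounds
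on the norm of random matrices with independent entries,'' \emph{Ann.
Probab.}, vol.~44, 2016.
\bibitem{LvHY} R.~Lata{\l}a, R.~van Handel, and P.~Youssef, ``The
dimension-free structure of nonhomogeneous random matrices,'' \emph{Invent.
Math.}, vol.~214, 2018.
\bibitem{BrvH} T.~Brailovskaya and R.~van Handel, ``Extremal random matrices
with independent entries and matrix superconcentration inequalities,''
arXiv:2401.06284, 2024.
\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel, ``Matrix
concentration inequalities and free probability,'' \emph{Invent. Math.},
vol.~234, 2023.
\bibitem{BrvH2} T.~Brailovskaya and R.~van Handel, ``Universality and sharp
matrix concentration inequalities,'' \emph{Geom. Funct. Anal.}, vol.~34, 2024.
\bibitem{Fock} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and
R.~Wang, ``Matrix concentration and equivalent operators on Fock spaces,''
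arXiv:2610.01982, 2026.
\bibitem{Leh} F.~Lehner, ``Computing norms of free operators with matrix
coefficients,'' \emph{Amer. J. Math.}, vol.~121, 1999.
\bibitem{KS} M.~Krivelevich and B.~Sudakov, ``The largest eigenvalue of sparse
random graphs,'' \emph{Combin. Probab. Comput.}, vol.~12, 2003.
\bibitem{CLV} F.~Chung, L.~Lu, and V.~Vu, ``Spectra of random graphs with
given expected degrees,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~100, 2003.
\bibitem{BBK} F.~Benaych-Georges, C.~Bordenave, and A.~Knowles, ``Largest
eigenvalues of sparse inhomogeneous Erd\H{o}s--R\'enyi graphs,'' \emph{Ann.
Probab.}, vol.~47, 2019.
\bibitem{St} H.~R. Stahl, ``Proof of the BMV conjecture,'' \emph{Acta Math.},
vol.~211, 2013.
\bibitem{Tr} J.~A. Tropp, ``Comparison theorems for the extreme eigenvalues of
a random symmetric matrix,'' arXiv:2603.04365, 2026.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random
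matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach
Spaces}, vol.~1, North-Holland, 2001.
\end{thebibliography}

\end{document}
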